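\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Invariant cones in exterior powers and spectral resonances of bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask in which exterior powers $\bigwedge^k\R^d$ the system $\dot x=Ax+uBx$, with one unrestricted control, can have an invariant cone. For $(A,B)$ outside a proper algebraic subset of $\mathfrak{sl}(d,\R)^2$, only $k=1$ and $k=d-1$ are possible. Such a system is therefore controllable if and only if neither it nor its time reversal has an invariant cone in $\R^d$. For every $B$ with distinct real eigenvalues we also determine all the flag types that occur for an open set of drifts $A$.
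\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93B05, 22E46, 15B48

\section{Introduction}

This paper concerns the obstructions to controllability of
\begin{equation}\label{sys}
\dot x=Ax+uBx,\qquad x\in\R^d\setminus\{0\},\quad u\in\R,
\end{equation}
where $A,B\in\mathfrak{sl}(d,\R)$. The classical results on this system are sufficient conditions. Jurdjevic and Kupka \cite{JK} take $B$ strongly regular, which means that the differences of its eigenvalues are nonzero and pairwise distinct. For $B=\mathrm{diag}(b_1>\cdots>b_d)$ and generic $A$, their theorem gives controllability when $a_{1d}a_{d1}<0$. The method has been carried much further (see e.g. El Assoudi, Gauthier and Kupka \cite{EGK} and Dos Santos and San Martin \cite{SSM}), but conditions of this kind leave open what happens when $a_{1d}a_{d1}>0$.

Another line of work looks for invariant sets. Sachkov \cite{Sac} studied invariant orthants. Do Rocio, San Martin and Santana \cite{RSS} studied invariant convex cones in $\R^d$ and connected them with the flag type of the system semigroup, a notion that goes back to San Martin and Tonelli \cite{SMT}. Castelani, Cossich, Santana and Viscovini \cite{CCSV} then obtained a complete list of obstructions. Under the Lie algebra rank condition, the flag type is the set $\Theta(A,B)$ of degrees $k$ for which $\bigwedge^k\R^d$ contains an invariant cone, and (\ref{sys}) is controllable exactly when this set is empty. Using the semigroups of matrices with nonnegative minors of San Martin \cite{SM}, they also exhibit a system in $\R^4$ with $\Theta(A,B)=\{2\}$. So cones in $\R^d$ are not enough in general.

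The drift in that example has zeros off the diagonal. This suggests a question that we have not found in the literature: \emph{given $B$, which of the $d-1$ obstructions can occur, and in which combinations, if the drift is not specially chosen?}

Our first result is that, generically, only two of them occur. Call $A$ full if it has no zero off-diagonal entry in an eigenbasis of $B$. If $B$ is strongly regular, with real or complex eigenvalues, and $A$ is full, then
\[
\Theta(A,B)\subset\{1,d-1\}.
\]
In this case (\ref{sys}) is controllable if and only if neither it nor its time reversal has an invariant cone in $\R^d$ (Theorem \ref{generic}).

Our second result explains where the other degrees come from. Suppose that $B$ has real eigenvalues $b_1>\cdots>b_d$, and let $r(B)$ be the largest integer $r\le d/2$ such that
\begin{equation}\label{res}
b_1+b_d=b_2+b_{d-1}=\cdots=b_r+b_{d+1-r}.
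\end{equation}
Then a set $\Theta\subset\{1,\ldots,d-1\}$ equals $\Theta(A,B)$ for a nonempty open set of drifts if and only if $\min(k,d-k)\le r(B)$ for every $k\in\Theta$. Full drifts produce no other sets (Theorem \ref{class}). One consequence is an explicit drift in $\R^4$ for which, with $B=\mathrm{diag}(b_1>\cdots>b_4)$, the system is controllable precisely when $b_1+b_4\ne b_2+b_3$.

The restrictions on $\Theta(A,B)$ use the unboundedness of the control. We begin with the conjugation, rescaling and averaging arguments of \cite{JK}. The new step is to use two different time scales, which makes a term quadratic in $A$ dominate certain minors. This term appears with opposite signs in two minors that an invariant cone would force to have the same sign.

The paper is organized as follows. Section 2 fixes the notation and recalls what we need from \cite{CCSV}. Section 3 contains the sign argument, and Section 4 derives the generic controllability criterion. In Section 5 we construct cones when (\ref{res}) holds and classify the flag types. Section 6 gives two examples.

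\section{Preliminaries}

Let $S$ be the semigroup generated by the matrices $e^{t(A+uB)}$ with $t\ge0$ and $u\in\R$. It is path connected. Its closure contains $e^{sB}$ for every $s\in\R$, and $S^{-1}$ is the semigroup of the time reversal $(-A,B)$. The \textbf{rank condition} says that $A$ and $B$ generate $\mathfrak{sl}(d,\R)$.

By a \textbf{cone} we mean a closed convex cone $W$ other than $\{0\}$ and the whole space. It is \textbf{pointed} if it contains no line and \textbf{generating} if it has interior points. We write $\Theta(A,B)$ for the set of $k\in\{1,\ldots,d-1\}$ such that $\bigwedge^k\R^d$ contains a pointed generating $S$-invariant cone. Adding multiples of the identity to $A$ or $B$ does not change the invariant cones, so we drop the trace condition when convenient.

\begin{theorem}[\cite{CCSV}, Proposition 5 and Theorems 6, 9, 13]\label{source}
Assume the rank condition. Then every $S$-invariant cone in $\bigwedge^k\R^d$, $1\le k\le d-1$, is pointed and generating, $\Theta(A,B)$ is the flag type of $S$, and (\ref{sys}) is controllable if and only if $\Theta(A,B)=\emptyset$.
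\end{theorem}

If $W$ is an invariant cone, its dual cone $W^*$ is invariant for the transposed system, and $W^*$ is pointed and generating if $W$ is. The wedge product identifies the dual of $\bigwedge^k\R^d$ with $\bigwedge^{d-k}\R^d$. Hence
\begin{equation}\label{dual}
(A,B)\text{ has a cone in degree }k\iff(-A,B)\text{ has one in degree }d-k.
\end{equation}

Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $B$, ordered so that their real parts satisfy $b_1\ge\cdots\ge b_d$. We call $B$ \textbf{separated} if the $\lambda_i$ are distinct and only conjugate eigenvalues share a real part. We call it \textbf{strongly regular} if the numbers $\lambda_i-\lambda_j$, $i\ne j$, are nonzero and pairwise distinct. A strongly regular matrix is separated, because $b_i=b_j$ gives $\lambda_i-\lambda_j=\overline{\lambda_j}-\overline{\lambda_i}$.

For separated $B$, fix an eigenbasis $e_1,\ldots,e_d$ of $\mathbb C^d$ such that $e_i$ is real when $\lambda_i$ is, and $e_i\wedge e_{i+1}$ is real for each conjugate pair. Matrix entries, the elementary matrices $E_{ij}$ and the dual basis $e_i^*$ refer to this basis. We say that $A$ is \textbf{full} if $a_{ij}\ne0$ for all $i\ne j$. A set of indices $I$ is \textbf{real} if $\{\lambda_i:i\in I\}$ is stable under conjugation. In that case the wedge product $e_I$ of the $e_i$, $i\in I$, is real. We put $\bar i=d+1-i$.

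\begin{lemma}\label{PF}
Let $X$ be $B$ or one of the matrices $A+uB$, and order its eigenvalues by decreasing real part.
\begin{itemize}
\item[a)] If the eigenvalues in positions $k$ and $k+1$ are a nonreal conjugate pair, and no other eigenvalue has their real part, then $k\notin\Theta(A,B)$.
\item[b)] If $B$ is separated and $W\subset\bigwedge^k\R^d$ is a pointed generating invariant cone, then $b_k>b_{k+1}$ and $W$ contains one of $\pm e_1\wedge\cdots\wedge e_k$.
\end{itemize}
\end{lemma}

\begin{proof}
A linear map that preserves a pointed generating cone has its spectral radius as an eigenvalue \cite[Chapter 1]{BP}. In a), for small $t>0$, the eigenvalues of largest modulus of $e^{tX}$ on $\bigwedge^k\R^d$ are not real. In b), part a) gives $b_k>b_{k+1}$. Take $\xi\in W$ with nonzero coordinate along $e_1\wedge\cdots\wedge e_k$, and let $s\to+\infty$ in $e^{-s(b_1+\cdots+b_k)}e^{sB}\xi$.
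\end{proof}

\section{A sign obstruction in the exterior powers}

Throughout this section $B$ is separated and $W\subset\bigwedge^k\R^d$ is a pointed generating $S$-invariant cone. We first show how to pass from one basis vector in $W$ to another.

\begin{lemma}\label{exchange}
Let $I$ be real and let $\xi\in W$ be a nonzero multiple of $e_I$. Let $P$ be the set of $i\in I$ with $b_i$ largest, and $Q$ the set of $j\notin I$ with $b_j$ smallest. Assume that $w=b_i-b_j$, for $i\in P$ and $j\in Q$, is positive.
\begin{itemize}
\item[a)] If $P=\{i\}$, $Q=\{j\}$ and $\xi=e_i\wedge\omega$, then $a_{ji}\,e_j\wedge\omega\in W$. Here $\omega$ is a multiple of $e_{I\setminus\{i\}}$.
\item[b)] If $B$ is strongly regular and $A$ is full, then $P$ and $Q$ are singletons.
\end{itemize}
The same holds with $-B$ in place of $B$.
\end{lemma}

\begin{proof}
Let $L$ be the set of nonnegative linear combinations of the matrices $e^{sB}Ae^{-sB}$, $s\in\R$. By the Trotter formula, $e^{tX}W\subset W$ for $X\in L$ and $t\ge0$. Put $X_{QP}=\sum_{j\in Q,\,i\in P}x_{ji}E_{ji}$, which is a real operator, and consider
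\[
\xi_s=e^{s\sum_{i\in I}b_i}\,e^{-sB}\exp(e^{-sw}X)\,\xi\in W .
\]
As $s\to+\infty$, the $e_I$-coordinate of $\xi_s$ tends to that of $\xi$. The $k$-plane of $\xi_s$ is the graph of the matrix with entries
\[
e^{s(\lambda_i-\lambda_j)}\big(e^{-sw}x_{ji}+O(e^{-2sw})\big),\qquad i\in I,\ j\notin I.
\]
Let $s\to+\infty$ along a sequence on which $e^{s(\lambda_m-b_m)}\to1$ for all $m$. We obtain
\begin{equation}\label{graph}
(1+X_{QP})\,\xi\in W\qquad\text{for all }X\in L,
\end{equation}
where the invertible matrix $1+X_{QP}$ acts on each factor of $\xi$. For a), take $X=tA$, divide by $t$ and let $t\to+\infty$.

For b), suppose that $P$ or $Q$ is a conjugate pair. The numbers $\lambda_j-\lambda_i$, $i\in P$, $j\in Q$, are distinct and have real part $-w$. None of them is real, since conjugation fixes no pair $(i,j)$. Let $H$ be the space of real operators supported on $Q\times P$, and let $\psi$ be a linear functional on $H$ with $\psi(X_{QP})\ge0$ for all $X\in L$. Then
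\[
\sum_{i\in P,\,j\in Q}a_{ji}\,\psi(E_{ji})\,e^{s(\lambda_j-\lambda_i+w)}
\]
is a nonnegative trigonometric polynomial in $s$ with mean zero. So it vanishes, and $\psi=0$. By convexity, $\{X_{QP}:X\in L\}=H$. If $N\in H$ has rank one, then $(1+tN)\xi=\xi+t\xi'$ with $\xi'\ne0$. By (\ref{graph}) this whole line lies in $W$, a contradiction.

Finally, replacing $B$ by $-B$ does not change $S$.
\end{proof}

The next proposition is the main result of the section.

\begin{proposition}\label{sign}
Let $2\le j\le\min(k,d-k)$. Suppose that, for all $i\le j$, the eigenvalues $\lambda_i,\lambda_{\bar i}$ are real and $a_{i\bar i}a_{\bar ii}\ne0$. Put $\sigma=b_1+b_d-b_j-b_{\bar j}$. If $\sigma>0$, then $a_{1j}a_{\bar j1}=0$. If $\sigma<0$, then $a_{d\bar j}a_{jd}=0$.
\end{proposition}

\begin{proof}
Replacing $B$ by $-B$ and reversing the basis exchanges the two cases, so let $\sigma>0$. Put
\[
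R=\{\bar i:1<i<j\}\cup\{j+1,\ldots,k\},\qquad [p,q]=e_p\wedge e_q\wedge e_R,
\]
and define $[p,q]^*$ in the same way from the dual basis.

Start from Lemma \ref{PF} b), and use Lemma \ref{exchange} a) to replace $i$ by $\bar i$ for $i=1,\ldots,j-1$ in turn. After changing $W$ to $-W$ if necessary, we get $[d,j]\in W$. Replacing $d$ by $1$ gives $a_{1d}[1,j]\in W$. Going back gives $a_{1d}a_{d1}[d,j]\in W$, so $a_{1d}a_{d1}>0$. The same procedure for the transposed system, with one more step, gives a sign $\varepsilon$ such that $\varepsilon[d,\bar j]^*$ and $\varepsilon a_{d1}[1,\bar j]^*$ lie in $W^*$. Therefore
\begin{equation}\label{same}
\big\langle[1,\bar j]^*,g\,[1,j]\big\rangle\cdot\big\langle[d,\bar j]^*,g'[d,j]\big\rangle\ge0\qquad\text{for all }g,g'\in\mathrm{cl}\,S.
\end{equation}

Define $\alpha,\beta>0$ by $\alpha+\beta=b_1-b_d$ and $\alpha-\beta=b_j-b_{\bar j}$. For large $s$ take
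\[
g=\exp(e^{-\beta s}A)\,e^{-sB}\exp(e^{-\alpha s}A),\qquad
g'=\exp(e^{-\alpha s}A)\,e^{sB}\exp(e^{-\beta s}A).
\]
We expand both factors of (\ref{same}) by the Cauchy--Binet formula, as sums over sets $M$ of $k$ indices. As $t\to0$, the minor of $e^{tA}$ with rows $M$ and columns $I$ is $O(t^{|M\setminus I|})$. Moreover, replacing one factor $e_p$ by $e_q$, in the same position, has coefficient $ta_{qp}+O(t^2)$.

For the first factor let $I=R\cup\{1,j\}$ and $J=R\cup\{1,\bar j\}$. The term indexed by $M$ is $O(\exp(-s\sum_{m\in M}f(m)))$, where
\[
f(m)=b_m+\alpha\,\mathbf 1_{m\notin I}+\beta\,\mathbf 1_{m\notin J}.
\]
We have $f(1)=f(d)=b_1$ and $f(j)=f(\bar j)=b_1-\sigma/2$. Also $f<b_1$ on $R$, and $f>b_1$ at all remaining indices. So the sum of $f$ is smallest only for $M=R\cup\{j,\bar j\}$. This term corresponds to
\[
[1,j]\longrightarrow[\bar j,j]\longrightarrow[\bar j,1]=-[1,\bar j].
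\]
Hence the first factor is a positive multiple of $-a_{\bar j1}a_{1j}+o(1)$.

For the second factor let $I=R\cup\{d,j\}$ and $J=R\cup\{d,\bar j\}$. The same estimate holds with
\[
f(m)=-b_m+\beta\,\mathbf 1_{m\notin I}+\alpha\,\mathbf 1_{m\notin J}.
\]
Now $f(1)=f(d)=-b_d$ and $f(j)=f(\bar j)=-b_d+\sigma/2$. Also $f<-b_d$ on $R$, and $f>-b_d$ at all remaining indices. The only minimizer is $M=R\cup\{1,d\}$, which corresponds to
\[
[d,j]\longrightarrow[d,1]\longrightarrow[d,\bar j].
\]
Hence the second factor is a positive multiple of $a_{1j}a_{\bar j1}+o(1)$. By (\ref{same}), $a_{1j}a_{\bar j1}=0$.
\end{proof}

\section{Flag type and controllability of generic systems}

We can now remove the intermediate degrees from Theorem \ref{source}. There are none for $d\le3$.

\begin{theorem}\label{generic}
Let $d\ge4$ and $A,B\in\mathfrak{sl}(d,\R)$. Assume that either
\begin{itemize}
\item[i)] $B$ is strongly regular, or
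\item[ii)] $B$ has real eigenvalues $b_1>\cdots>b_d$ with $b_1+b_d\ne b_2+b_{d-1}$,
\end{itemize}
and that $A$ is full. Then the rank condition holds and $\Theta(A,B)\subset\{1,d-1\}$. The system (\ref{sys}) is controllable if and only if neither $S$ nor $S^{-1}$ has an invariant cone in $\R^d$.
\end{theorem}

\begin{proof}
Suppose that $k\in\Theta(A,B)$ with $2\le k\le d-2$. In case ii) this contradicts Proposition \ref{sign} with $j=2$. In case i), Lemma \ref{PF} b) and Lemma \ref{exchange} b), with $I=\{1,\ldots,k\}$, show that $\lambda_1$ and $\lambda_d$ are real. By Lemma \ref{exchange} a) we may repeat the argument with $I=\{2,\ldots,k,d\}$, so $\lambda_2$ and $\lambda_{d-1}$ are real as well. Proposition \ref{sign} then gives $\lambda_1-\lambda_2=\lambda_{d-1}-\lambda_d$, contrary to strong regularity.

Let $\mathfrak h$ be the complex Lie algebra generated by $A$ and $B$. It contains the components of $A$ in the joint eigenspaces of the operators $\mathrm{ad}\,D$, with $D\in\mathfrak h$ diagonal. In case i) it therefore contains every $E_{ij}$, $i\ne j$.

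In case ii) we may assume, by symmetry, that $b_1-b_2<b_{d-1}-b_d$. The extreme eigenvalues of $\mathrm{ad}\,B$ are simple, so $E_{1d}$, $E_{d1}$ and $D=E_{11}-E_{dd}$ lie in $\mathfrak h$. The $1$-eigenspace of $\mathrm{ad}\,D$ is spanned by the $E_{1m}$ and $E_{md}$ with $1<m<d$, and on it $b_1-b_2$ is a simple eigenvalue of $\mathrm{ad}\,B$. Thus $E_{12}\in\mathfrak h$, and likewise $E_{21}\in\mathfrak h$. The element $E_{11}-E_{22}$ separates the $E_{1m}$ from the $E_{md}$, and $B$ separates the $E_{1m}$ from each other. So $\mathfrak h$ contains all $E_{1m}$ with $m>1$, and likewise all $E_{m1}$.

The rank condition thus holds in both cases. The last assertion follows from Theorem \ref{source} and (\ref{dual}).
\end{proof}

Strong regularity is the nonvanishing of a polynomial in $B$. When it holds, $A$ is full if and only if the matrices $(\mathrm{ad}\,B)^nA$, $1\le n\le d^2-d$, are linearly independent. So case i) covers all pairs outside a proper algebraic subset. For real spectrum, the criterion can be read from a single matrix entry.

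\begin{corollary}
Under hypothesis ii), with $A$ full, the system is controllable if and only if both it and its time reversal can steer $e_1$ into the half-space $\{x_1<0\}$.
\end{corollary}

\begin{proof}
Suppose that $g_{11}\ge0$ for all $g\in S$. Then the closed convex cone generated by $Se_1$ is invariant and lies in a half-space. Conversely, let $W\subset\R^d$ be an invariant cone. By Lemma \ref{PF} b), $W$ contains one of $\pm e_1$ and $W^*$ contains one of $\pm e_1^*$. So $g_{11}$ does not change sign on $S$, and it equals $1$ at the identity. The same applies to $S^{-1}$.
\end{proof}

\section{Resonances and realization of flag types}

In this section $B=\mathrm{diag}(b_1>\cdots>b_d)$. We show that the relations (\ref{res}) are the only restriction on the flag type. The drifts will be perturbations of a direct sum of planar systems. We follow the usual proof that exponential dichotomies survive perturbation (see Coppel \cite{Cop}), with a weighted estimate of Hardy type (compare Muckenhoupt \cite{Muc}). Since the control is unbounded, the main task is to find, for each control, one weight that suits all the planar systems at once.

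Fix $T>0$ and a piecewise constant control $u$ on $[0,T]$. For $b\ge0$ and $c>0$, let $\Phi(t,s)$ be the transition matrix of the \textbf{planar system} $(b,c)$,
\[
\dot x=bux+cy,\qquad\dot y=cx-buy .
\]
For $s\le t$ it has nonnegative entries and determinant one. We put
\[
\ell(s,t)=\tfrac12\log\big(\Phi_{11}(t,s)\,\Phi_{22}(t,s)\big).
\]
Primes refer to a second planar system with the same control.

\begin{lemma}\label{compare}
Let $b'=\kappa b$ with $0\le\kappa<1$, and let $0<c'\le c$. For either of the choices
\begin{itemize}
\item[(I)] $\theta=\kappa$ and $\nu=(1-\kappa)\,c\,(c'/c)^{1/(1-\kappa)}$,
\item[(II)] $\theta=1$ and $\nu=-(c-c')\sqrt{1-\kappa^2}$,
\end{itemize}
we have $\theta c+\nu\ge c'$, and $\ell'(s,t)\le\theta\,\ell(s,t)+\nu(t-s)+\log2$ for $s\le t$.
\end{lemma}

\begin{proof}
The first inequality is the arithmetic-geometric mean inequality in case (I), and is clear in case (II).

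(I) Expanding in powers of $c$ gives
\[
\Phi_{11}(t,s)=\sum_{n\text{ even}}\ \int_{s<t_1<\cdots<t_n<t}c^ne^{bX}\,dt_1\cdots dt_n .
\]
Here $X=\int_s^t\pm u$, with a sign that starts as $+$ and changes at each $t_i$. With $\tilde c=\nu/(1-\kappa)$ we have $(c')^ne^{b'X}=(c^ne^{bX})^\kappa(\tilde c^{\,n})^{1-\kappa}$. H\"older's inequality gives $\Phi_{11}'\le\Phi_{11}^\kappa e^{\nu(t-s)}$. The same holds for $\Phi_{22}$.

(II) Let $(x,y)$ be a positive solution on $[s,t]$. Put $z=y/x$, $\tilde x=\sqrt{xy}\,z^{-\kappa/2}$ and $\tilde y=\sqrt{xy}\,z^{\kappa/2}$. Then
\[
\frac{d}{dt}\log\tilde x=b'u+c\Big(\frac{1+\kappa}2\,z+\frac{1-\kappa}2\,z^{-1}\Big).
\]
The bracket is at least $z^\kappa=\tilde y/\tilde x$, and also at least $\sqrt{1-\kappa^2}$. So $\dot{\tilde x}\ge(b'u-\nu)\tilde x+c'\tilde y$, and symmetrically $\dot{\tilde y}\ge c'\tilde x-(b'u+\nu)\tilde y$. By variation of constants and positivity of $\Phi'$,
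\[
\Phi'_{11}\Phi'_{22}\le e^{2\nu(t-s)}\,\frac{x(t)y(t)}{x(s)y(s)} .
\]
The infimum of the quotient over positive initial values is $(\sqrt{\Phi_{11}\Phi_{22}}+\sqrt{\Phi_{12}\Phi_{21}})^2$, which is at most $4\Phi_{11}\Phi_{22}$.
\end{proof}

From now on, $p=(x,y)$ is the solution with $p(0)=(1,1)$. We let $p^*=(x^*,y^*)$ be the solution of the adjoint equation with $x^*(T)=y^*(T)$ and $xx^*+yy^*=1$. All four functions are positive, and
\begin{equation}\label{energy}
\frac d{dt}(xy)=c|p|^2,\qquad\frac d{dt}(x^*y^*)=-c|p^*|^2 .
\end{equation}
Writing $(x,y)^\perp=(-y,x)$, we have $\Phi=\Phi^++\Phi^-$, where
\[
\Phi^+(t,s)=p(t)\,p^*(s)^{\mathsf T},\qquad\Phi^-(t,s)=p^*(t)^\perp\,(p(s)^\perp)^{\mathsf T}.
\]
Put $F=\frac12\log(xy)$ and $G=-\frac12\log(x^*y^*)$. Then $F\le G$ and $\dot F\ge c$. The matrix $\Phi^-$ is positive on the diagonal and negative off it, so for $s\le t$
\begin{equation}\label{sandwich}
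\Phi_{12}\Phi_{21}\le e^{2(F(t)-G(s))}\le\Phi_{11}\Phi_{22}.
\end{equation}
For $C\ge0$, a \textbf{$C$-clock} of the planar system is a Lipschitz function $\gamma$ on $[0,T]$ with $F\le\gamma\le G+C$ and $\dot\gamma\ge c$. Inequalities between derivatives are meant almost everywhere. For instance, $F$ is a $0$-clock.

\begin{lemma}\label{clock}
Let $\gamma$ be a $C$-clock of $(b,c)$.
\begin{itemize}
\item[a)] In either case of Lemma \ref{compare}, the system $(b',c')$ has a $(C+2)$-clock $\gamma'$ with $\dot\gamma'\le\theta\dot\gamma+\nu$.
\item[b)] The function $\phi=|p|e^{-\gamma}+|p^*|e^{\gamma}$ satisfies
\[
|\Phi^\pm(t,s)|\le\phi(t)\phi(s)\,e^{\pm(\gamma(t)-\gamma(s))}\qquad\text{for all }s,t.
\]
For $\delta>0$, the operator on $L^2[0,T]$ with kernel $\phi(t)\phi(s)e^{-\delta|\gamma(t)-\gamma(s)|}$ has norm bounded in terms of $c$, $C$ and $\delta$ only.
\end{itemize}
\end{lemma}

\begin{proof}
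a) Let $s\le t$. By (\ref{sandwich}), $e^{2\ell(s,t)}=1+\Phi_{12}\Phi_{21}\le2e^{2(\gamma(t)-\gamma(s)+C)}$. Lemma \ref{compare}, with (\ref{sandwich}) for the second system, gives
\begin{equation}\label{feasible}
F'(t)-G'(s)\le\ell'(s,t)\le\theta(\gamma(t)-\gamma(s))+\nu(t-s)+C+2 .
\end{equation}
The function $\Gamma(t)=\theta\gamma(t)+(\nu-c')t$ is nondecreasing. Define
\[
\gamma'(s)=c's+\max_{0\le t\le T}\Big(F'(t)-c't-\big(\Gamma(t)-\Gamma(s)\big)_+\Big).
\]
Each function of $s$ under the maximum has increments between $0$ and those of $\Gamma$. Hence $c'\le\dot\gamma'\le\theta\dot\gamma+\nu$. Taking $t=s$ gives $\gamma'\ge F'$. The bound $\gamma'\le G'+C+2$ follows from (\ref{feasible}) for the terms with $t\ge s$, and from $\dot F'\ge c'$ and $F'\le G'$ for those with $t\le s$.

b) The pointwise bounds follow from the formulas for $\Phi^\pm$. On the interval $J_n=\{n\le\gamma<n+1\}$, (\ref{energy}) gives
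\[
\int_{J_n}|p|^2e^{-2\gamma}\le e^2/c,\qquad\int_{J_n}|p^*|^2e^{2\gamma}\le e^{2+2C}/c .
\]
So the block of the operator from $L^2(J_m)$ to $L^2(J_n)$ has norm at most $4c^{-1}e^{2+2C}e^{-\delta(|n-m|-1)}$. This is summable in $n-m$.
\end{proof}

We now define the model drift. Let $\Theta\subset\{1,\ldots,d-1\}$ be nonempty, put $q=\max_{k\in\Theta}\min(k,d-k)$, and assume $q\le r(B)$. Subtracting a scalar from $B$, we arrange that $b_{\bar i}=-b_i$ for $i\le q$. Call an index $m$ \textbf{inner} if $q<m<\bar q$, so that $|b_m|<b_q$.

Given $\eta>0$, set $a_q=0$ and $c_q=1$. For $i<q$ define $a_i,c_i$ by
\[
c_i+a_i=c_{i+1}+a_{i+1}+\eta\,\mathbf 1_{i\in\Theta},\qquad c_i-a_i=c_{i+1}-a_{i+1}+\eta\,\mathbf 1_{d-i\in\Theta}.
\]
Thus $c_1\ge\cdots\ge c_q$, $c_i=1+O(\eta)$ and $a_i=O(\eta)$ for $i\le q$. If there are inner indices, put $\kappa_q=\max_{m\text{ inner}}|b_m|/b_q$ and $\tau=\sqrt{1-\kappa_q^2}$, and let
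\[
a_{q+1}=\begin{cases}\tau&\text{if }q\notin\Theta,\\-\tau&\text{if }d-q\notin\Theta,\\0&\text{otherwise.}\end{cases}
\]
The first two cases exclude each other, by the definition of $q$. Let $A_0$ be given by
\[
A_0e_i=a_ie_i+c_ie_{\bar i},\qquad A_0e_{\bar i}=c_ie_i+a_ie_{\bar i},\qquad A_0e_m=a_{q+1}e_m,
\]
for $i\le q$ and $m$ inner.

\begin{proposition}\label{robust}
If $\eta$ is small enough, there is a neighborhood of $A_0$ in which every $A$ gives a system $(A,B)$ with an invariant cone in $\bigwedge^k\R^d$ for each $k\in\Theta$.
\end{proposition}

\begin{proof}
Changing the signs of $e_{\bar1},\ldots,e_{\bar q}$ turns $-A_0$ into the model drift of $\{d-k:k\in\Theta\}$. By (\ref{dual}) it is therefore enough to treat $k\in\Theta$ with $k\le q$. Fix $T$ and $u$. The constants in $O(\cdot)$ below depend only on $B$.

\textbf{Step 1: the weight.} Consider the planar systems $(b_i,c_i)$, $i\le q$, and put $\kappa_i=b_{i+1}/b_i$ for $i<q$. If there are inner indices, add $(\kappa_qb_q,\eta^2)$ as system number $q+1$. Start with the clock $\gamma_1=F$ of the first system and apply Lemma \ref{clock} a) repeatedly. Use choice (I) at every step, except that we use (II) from $q$ to $q+1$ when $k<q$. This gives $2q$-clocks $\gamma_i$. Put $\rho_i=\dot\gamma_i$ and $\Lambda_i=a_i+\rho_i$.

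For $i<q$, Taylor's formula gives $\nu=c_{i+1}-\kappa_ic_i+O(\eta^2)$. So $\rho_{i+1}-c_{i+1}\le\kappa_i(\rho_i-c_i)+O(\eta^2)$, and
\[
\Lambda_i-\Lambda_{i+1}\ge\eta\,\mathbf 1_{i\in\Theta}+(1-\kappa_i)(\rho_i-c_i)-O(\eta^2).
\]
At the step from $q$ to $q+1$ there are two cases. If $k<q$, then $\rho_{q+1}\le\rho_q-\tau+\eta^2$ and $a_{q+1}\le\tau$. If $k=q$, then $\rho_{q+1}\le\kappa_q\rho_q+\eta^2$ and $a_{q+1}\le0$. Recall that $\rho_i\ge c_i\ge1$ for $i\le q$. For small $\eta$ we conclude that
\[
\rho_{i+1}\le\rho_i+O(\eta^2),\qquad\Lambda_{i+1}\le\Lambda_i+O(\eta^2),\qquad\Lambda_k-\Lambda_{k+1}\ge\eta\rho_k/2,
\]
whenever the systems involved exist.

Choose $h$ with $\dot h=\Lambda_k-\eta\rho_k/4$, and let $\delta=\eta/16$. We claim that
\begin{equation}\label{gaps}
\begin{aligned}
(a_i+\rho_i)-\dot h&\ge\delta\rho_i&&\text{for }i\le k,\\
\dot h-(a_i+\rho_i)&\ge\delta\rho_i&&\text{for }i>k,\\
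\dot h-(a_i-\rho_i)&\ge\delta\rho_i&&\text{for all }i.
\end{aligned}
\end{equation}
For $i\le k$ put $D=\Lambda_i-\Lambda_k\ge-O(\eta^2)$. The first left side is at least $D_++\eta\rho_k/8$, while $\rho_i\le D_++2\rho_k$. For $i>k$, the second left side is at least $\eta\rho_k/8$, while $\rho_i\le2\rho_k$. The third inequality follows from the second if $i>k$, and from $\dot h\ge a_i$ if $i\le k$.

\textbf{Step 2: a boundary value problem.} Let $U$ be the span of the vectors $e_i+e_{\bar i}$, $i\le k$. Suppose that
\[
\dot\zeta=(A_0+uB)\zeta+f,\qquad\zeta(0)\in U,\quad\zeta(T)\in U^\perp .
\]
Write $\zeta_i,f_i$ for the components in the plane of $e_i,e_{\bar i}$. For $i\le k$,
\[
\zeta_i(t)=\int_0^te^{a_i(t-s)}\Phi_i^-(t,s)f_i(s)\,ds-\int_t^Te^{a_i(t-s)}\Phi_i^+(t,s)f_i(s)\,ds .
\]
Indeed, the right side satisfies the equation and both boundary conditions. The solution is unique because $p(T)$ is not orthogonal to $(1,1)$.

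The other components vanish at $t=0$. For $k<i\le q$ they are given by the kernel $e^{a_i(t-s)}(\Phi_i^++\Phi_i^-)(t,s)$ on $s<t$. For an inner index $m$ the kernel on $s<t$ is
\[
e^{a_{q+1}(t-s)}e^{b_m\int_s^tu}\le e^{a_{q+1}(t-s)}\big(|\Phi_{q+1}^+(t,s)|+|\Phi_{q+1}^-(t,s)|\big).
\]
This inequality holds because the diagonal entries of $\Phi_{q+1}(t,s)$ are at least $e^{\pm\kappa_qb_q\int_s^tu}$.

Multiply each kernel by $e^{h(s)-h(t)}$. By (\ref{gaps}) and Lemma \ref{clock} b), the result has norm at most $2\phi_i(t)\phi_i(s)e^{-\delta|\gamma_i(t)-\gamma_i(s)|}$, for the corresponding $i$. The same lemma then gives
\begin{equation}\label{gain}
\|e^{-h}\zeta\|_{L^2}\le K\,\|e^{-h}f\|_{L^2},
\end{equation}
with $K$ independent of $T$ and $u$.

\textbf{Step 3: the cone.} Let $|A-A_0|<1/K$. Taking $f=(A-A_0)\zeta$ in (\ref{gain}) shows that no nonzero trajectory of $(A,B)$ goes from $U$ to $U^\perp$. If $\xi$ spans $\bigwedge^kU$, this says that $\langle g\xi,\xi\rangle\ne0$ for all $g\in S$. Since $S$ is connected and contains the identity, $\langle g\xi,\xi\rangle>0$ on $S$. So the closed convex cone generated by $S\xi$ lies in a half-space, and it is invariant.
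\end{proof}

It remains to exclude the degrees outside $\Theta$.

\begin{theorem}\label{class}
Let $B\in\mathfrak{sl}(d,\R)$ have real eigenvalues $b_1>\cdots>b_d$, and let $r(B)$ be as in (\ref{res}). For $\Theta\subset\{1,\ldots,d-1\}$ the following are equivalent:
\begin{itemize}
\item[i)] $\Theta(A,B)=\Theta$ for some full $A$;
\item[ii)] for all $A$ in a nonempty open subset of $\mathfrak{sl}(d,\R)$, the rank condition holds and $\Theta(A,B)=\Theta$;
\item[iii)] $\min(k,d-k)\le r(B)$ for every $k\in\Theta$.
\end{itemize}
\end{theorem}

\begin{proof}
Full matrices are dense, so ii) implies i). Proposition \ref{sign}, applied to each $j$ with $2\le j\le\min(k,d-k)$, shows that i) implies iii).

Assume iii). The rank condition is Zariski open in $A$. It holds for $A=\sum_{m>1}(E_{1m}+E_{m1})$, because these elementary matrices have distinct eigenvalues for $\mathrm{ad}\,B$. So it holds on an open dense set. If $\Theta=\emptyset$, take $a_{1d}a_{d1}<0$ as in \cite{JK}. Lemma \ref{PF} b) and two applications of Lemma \ref{exchange} a) would then put both of $\pm e_1\wedge\cdots\wedge e_k$ in any pointed generating invariant cone, so there is none.

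Now let $\Theta\ne\emptyset$ and take $A_0$ as in Proposition \ref{robust}. Consider nearby matrices $A_1$ of the same block form, whose inner diagonal entries may differ from each other. The eigenvalues of the symmetric matrix $A_1+uB$ are
\[
\mu_i(u),\ \mu_{\bar i}(u)=a_i\pm\sqrt{c_i^2+b_i^2u^2}\quad(i\le q),\qquad\mu_m(u)=\mu_m(0)+b_mu\quad(m\text{ inner}).
\]
The numbers $\mu_1(0),\ldots,\mu_d(0)$ serve as coordinates for $A_1$. Put
\[
g_k(u)=\min_{n\le k}\mu_n(u)-\max_{n>k}\mu_n(u).
\]
This is positive for large $u$. We arrange that it takes a negative value for each $k\notin\Theta$.

Suppose that $q\notin\Theta$. Then there is an inner $m$ with $|b_m|=\kappa_qb_q$. For $A_0$, the line $\mu_m=\tau+b_mu$ touches $\mu_q=\sqrt{1+b_q^2u^2}$ at one of the points $u=\pm\kappa_q/(\tau b_q)$. If instead $d-q\notin\Theta$, the line $-\tau+b_mu$ touches $\mu_{\bar q}$. In either case, multiply all inner entries by a factor slightly larger than one. The corresponding function $g_q$ or $g_{d-q}$ then takes a negative value.

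For every other $k\notin\Theta$ we still have $\mu_k(0)=\mu_{k+1}(0)$. Add $n\varepsilon$ to each $\mu_n(0)$, with $\varepsilon>0$ small enough to keep the negative value just obtained. Then $g_k(0)<0$ for these $k$.

Finally, add a small scalar to each block so that no three of the graphs $\mu_n$ meet. This is possible because two graphs from one block never meet, and the shifts for which graphs from three given blocks meet form a null set.

For each $k\notin\Theta$ there is now $u_k$ with $g_k(u_k)=0$. The matrix $A_1+u_kB$ has an eigenvalue of multiplicity exactly two in positions $k$ and $k+1$. Choose a skew-symmetric $E$ whose compression to each of these finitely many eigenplanes is nonzero. By first order perturbation theory, for small $t>0$ the double eigenvalue splits into a nonreal pair for $A_1+tE+u_kB$. This persists for all $A$ near $A_1+tE$, and Lemma \ref{PF} a) gives $\Theta(A,B)\subset\Theta$.

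All these perturbations can be made inside the neighborhood of Proposition \ref{robust}. Remove the traces and restrict to the open dense set where the rank condition holds. By Theorem \ref{source} the cones of Proposition \ref{robust} are then pointed and generating, so $\Theta(A,B)=\Theta$.
\end{proof}

\begin{remark}\rm
San Martin \cite{SM} showed that the Lie wedge of the semigroup preserving the positive orthant of $\bigwedge^k\R^d$ has empty interior for $1<k<d-1$. By Theorem \ref{class}, the same holds for every pointed generating cone preserved by a group $e^{\R B}$, where $B$ has distinct real eigenvalues and $r(B)<\min(k,d-k)$. Indeed, its Lie wedge contains no full matrix.
\end{remark}

\begin{remark}\rm
Take $A$ symmetric and $B$ diagonal with distinct entries. Sachkov \cite{Sac} asked whether the rank condition and the absence of invariant orthants imply controllability, and \cite{CCSV} contains a counterexample. Under the hypotheses of Theorem \ref{generic}, the answer becomes positive if orthants are replaced by cones in $\R^d$, in both time directions.

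With orthants, it is negative on an open set of symmetric drifts, for every such $B$ and every $d\ge4$. Apply Proposition \ref{robust} to $\Theta=\{1,d-1\}$, for which $A_0=E_{1d}+E_{d1}$. Nearby symmetric matrices with $a_{12}a_{2d}a_{d1}>0>a_{13}a_{3d}a_{d1}$ have an invariant cone, but no invariant orthant in either time direction. The symmetric matrix used in the proof of Theorem \ref{class} shows that the rank condition is generic among them.
\end{remark}

\section{Examples}

In both examples $a_{14}a_{41}>0$, so the sign condition of \cite{JK} fails.

\begin{example}\rm
Let $B=\mathrm{diag}(b_1>b_2>b_3>b_4)$ be traceless, and let
\[
A=\begin{pmatrix}0&2&1&1\\-2&0&1&-1\\-1&1&0&-2\\1&1&2&0\end{pmatrix}.
\]
Then \emph{the system is controllable if and only if $b_1+b_4\ne0$.}

The matrix $A$ is full and has eigenvalues $1\pm3i$ and $-1\pm i$. By Lemma \ref{PF} a), neither $1$ nor $3$ belongs to $\Theta(A,B)$. If $b_1+b_4\ne0$, Theorem \ref{generic} gives controllability. If $b_1+b_4=0$, then also $b_2+b_3=0$, and along every trajectory
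\[
\frac d{dt}(x_1x_4+x_2x_3)=|x|^2 .
\]
So the system is not controllable. This derivative stays positive under small changes of $A$. In contrast, an arbitrarily small change of the diagonal of $B$ that breaks the resonance makes the system controllable.
\end{example}

\begin{example}\rm
The system of \cite[Section 6]{CCSV} with flag type $\{2\}$ has $B=\mathrm{diag}(4,1,-2,-3)$ and drift
\[
A_*=\begin{pmatrix}0&2&0&-1\\2&0&2&0\\0&2&0&2\\-1&0&2&0\end{pmatrix}.
\]
We show that \emph{every traceless $A$ close enough to $A_*$ with $a_{31}\ne0$ gives a controllable system}, whatever the sign of $a_{31}$.

The rank condition holds at $A_*$ by \cite{CCSV}, and hence nearby. Proposition \ref{sign}, with $j=2$ and $\sigma=2$, excludes degree $2$. Suppose that $W\subset\R^4$ is a cone invariant under $S$ or $S^{-1}$. Lemma \ref{PF} b), applied with $B$ and with $-B$, puts one of $\pm e_1$ in $W$ and one of $\pm e_4^*$ in $W^*$. So $(e^{tA})_{41}$ keeps its sign on $t>0$ or on $t<0$. But
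\[
(e^{tA_*})_{41}=\tfrac15(\sinh3t-4\sinh2t)
\]
takes both signs on each half-line, and this persists for $A$ near $A_*$. By (\ref{dual}), degrees $1$ and $3$ are excluded, so $\Theta(A,B)=\emptyset$.
\end{example}

\end{document}
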